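# Adversarial Policies with an Unknown Attack Budget: Near-Tight Exponential Bounds on Memory States and, under ETH, Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial-control model of Liu, Chakraborty, Sun and Huang, an attacker overrides another agent with probability $\epsilon$ at each step. Their defense finds a $\delta$-optimal stationary victim in time polynomial in $1/\delta$, but it takes the budget $\epsilon$ as input. We determine the cost of removing this input in tabular discounted games, where the victim sees all states and actions but not which steps were overridden.

We construct games, of size and horizon polynomial in $1/\delta$, in which one victim is exactly optimal for every budget. Nevertheless, being $\delta$-optimal throughout a fixed interval of positive budgets, however short, can require $2^{\Omega(1/\delta)}$ memory states. Under the Exponential Time Hypothesis (ETH), computing even the first move can require time $\exp(\delta^{-1}/\mathrm{polylog}(1/\delta))$. An algorithm for arbitrary known games matches both exponents up to logarithmic factors. We also find the exact worst-case loss from training with a wrong budget. Over all games and horizons, the unavoidable loss from not knowing the budget is exactly $1/e$ of the value range.

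## 1 Introduction

A reinforcement learning agent can be defeated through the behavior of another agent in its environment (Gleave et al., 2020). Liu et al. (2024a) refine this threat with an *attack budget* $\epsilon$, the per-step probability that the attacker controls the other agent. For each given budget, they prove that adversarial training with timescale separation approaches the most robust victim at a polynomial rate, provided a mismatch coefficient is bounded.

However, the budget belongs to the attacker, and a defender will rarely know it. Liu et al. examine this experimentally and find that Robosumo victims trained with a wrong budget retain much of their advantage over an undefended victim. This suggests a stronger theorem, in which one efficiently computed victim serves all budgets whenever the game allows it. The structure of the problem is encouraging: the unknown is a single number, the attack sets are nested, and each budget alone gives a tractable game.

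We show that this strengthening is impossible in general, and we determine what can be achieved instead. Values are normalized to $[0,1]$ throughout.

**(1)** We prove exponential lower bounds for games that admit a victim optimal for all budgets at once. Accuracy $\delta$ can require $2^{\Omega(1/\delta)}$ memory states and, under ETH, time $\exp(\delta^{-1}/\mathrm{polylog}(1/\delta))$. The games have horizon polynomial in $1/\delta$. The budget may be confined to any fixed nondegenerate interval of positive values.

**(2)** For a known game with discount $\gamma$, we give a defense that comes within $\delta$ of the best guarantee available without the budget. Its time and number of memory states are $(10/((1-\gamma)\delta))^{O(1/\delta)}$, up to a polynomial factor.

**(3)** We find the exact worst-case loss from a wrong budget, and show that covering all budgets takes $\Theta(1/\delta)$ separate victims in the worst case. For unrestricted horizons, the worst-case loss of the best single victim is $1/e$.

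## 2 Preliminaries

A game $\mathcal G$ has finite states $\mathcal S$, finite action sets for the victim $\nu$ and the other agent $\alpha$, transitions $P$, victim rewards $r\in[0,1]$, an initial distribution $\rho$, and a discount $\gamma\in(0,1)$. Agent $\alpha$ has a stationary benign policy $\hat\pi_\alpha$. We write $a$ and $b$ for the actions of $\nu$ and $\alpha$. In computational statements all data are rational, and $|\mathcal G|$ is their encoding length.

A policy maps the history of states and executed actions to an action distribution. At each step, an independent coin with bias $\epsilon$ decides whether $\alpha$ follows the attacker's policy $\pi_\alpha$ instead of $\hat\pi_\alpha$. The coins are not part of the history. For a victim policy $\pi$, define

$$
f_\pi(\epsilon)=\inf_{\pi_\alpha}\ (1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_t,
\qquad
V^\star(\epsilon)=\sup_\pi f_\pi(\epsilon).
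$$

For stationary $\pi$, this is $-(1-\gamma)\operatorname{Expl}(\pi)$ in the notation of Liu et al. Each budget defines a zero-sum discounted game. Hence a stationary victim attains $V^\star(\epsilon)$, and value iteration approximates it in time polynomial in $|\mathcal G|$, $1/(1-\gamma)$ and the inverse accuracy (Shapley, 1953).

**Definition 2.1 (Memory).** A victim has *$M$ memory states* if it keeps a private variable $m_t\in\{1,\dots,M\}$, draws $a_t$ as a function of $(m_t,s_t)$, and draws $m_{t+1}$ as a function of $(m_t,s_t,a_t,b_t,s_{t+1})$. The law of $m_0$ may depend on $s_0$.

Such victims, and mixtures of policies, induce policies in the sense above by conditioning on the history.

## 3 A defense formulation without the budget

**Problem description.** The defender knows the game and a closed interval $I\subseteq[0,1]$ containing the budget. It is compared with a defender who knows the budget exactly.

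**Definition 3.1 (Budget regret).** Let

$$
\operatorname{Reg}_I(\pi)=\sup_{\epsilon\in I}\big(V^\star(\epsilon)-f_\pi(\epsilon)\big),
\qquad
\operatorname{Reg}^\star_I=\inf_\pi\operatorname{Reg}_I(\pi).
$$

We omit $I$ when $I=[0,1]$. A victim is *perfect* if $\operatorname{Reg}(\pi)=0$.

**(a) Effects of a wrong budget.** For $\epsilon<\epsilon'$, put

$$
L_\gamma(\epsilon,\epsilon')=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}
D_{\rm TV}\big(\mathrm{Bin}(n,\epsilon),\mathrm{Bin}(n,\epsilon')\big).
$$

**Proposition 3.2** (*Exact cost of budget mismatch*). Every victim satisfies

$$
0\le f_\pi(\epsilon)-f_\pi(\epsilon')\le L_\gamma(\epsilon,\epsilon')\le\frac{\epsilon'-\epsilon}{1-\gamma}.
$$

A victim optimal at either budget is $L_\gamma(\epsilon,\epsilon')$-optimal at the other. For every $\gamma,\epsilon,\epsilon'$, this constant is the best possible in both directions.

In particular, $L_\gamma(0,\epsilon)=\epsilon/(1-\gamma+\gamma\epsilon)$. This is the sharp form, for partial-control attacks, of the value-discrepancy bound of Liu et al., which reads $2\epsilon/(1-\gamma)$ in our units.

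**(b) Training one victim per budget.** If the budget is revealed at deployment, the defender can prepare several victims.

**Proposition 3.3** (*Number of victims needed*). In every game, some set of at most $\lceil1/\delta\rceil$ stationary victims contains a $\delta$-optimal victim for each budget. For each $\gamma$, there is a four-state game in which any such set needs at least $\gamma^3/(48\delta)$ members, even if they use history.

**(c) Committing to one victim.** Call a victim *undefended* if it is optimal at budget zero.

**Proposition 3.4** (*Worst case over long horizons*).

1. Fix $\sigma\in(0,1)$, a training budget $\epsilon_d>0$, and a test budget $\epsilon_a\ne\epsilon_d$. For some game and discount, every victim optimal at $\epsilon_d$ earns at most $\sigma$ at $\epsilon_a$, while every undefended victim earns at least $1-\sigma$.
2. The supremum of $\operatorname{Reg}^\star$ over all games and discounts is $1/e$.

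Small regret is therefore not always available. The appropriate target is $\operatorname{Reg}^\star_I+\delta$.

## 4 Defense with promised values

**Only a few budgets matter.** A victim's value cannot fall when the budget decreases. It therefore suffices to protect the largest budget at each level of $V^\star$, which leaves $K=O(1/\delta)$ budgets $\epsilon_1,\dots,\epsilon_K$.

**Keeping one promise per budget.** The victim stores a vector $w\in[0,1]^K$, where $w_k$ is the value it must still secure if the budget is $\epsilon_k$. This is the promised-value method of Abreu et al. (1990).

Suppose each state $s$ has a finite set $W_s$ of candidate vectors, and let $\kappa>0$. For an attacker action $b^*$, write

$$
y_{s,k,b^*}(b)=(1-\epsilon_k)\hat\pi_\alpha(b\mid s)+\epsilon_k\mathbf 1\{b=b^*\}.
$$

Call $w$ *supportable at $s$* if there are an action distribution $x$ and numbers $z(a,b,s',w')\ge0$, indexed by $w'\in W_{s'}$, with two properties. First, $\sum_{w'}z(a,b,s',w')=x(a)$ for all $a,b,s'$. Second, for all $k$ and $b^*$,

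$$
\sum_{a,b}y_{s,k,b^*}(b)\Big[(1-\gamma)x(a)r(s,a,b)+\gamma\sum_{s',w'}P(s'\mid s,a,b)\,z(a,b,s',w')\,w'_k\Big]\ge w_k-\kappa. \tag{1}
$$

This is a linear feasibility problem.

**Algorithm 1: Defense with an unknown budget**

*Input:* $\mathcal G$, $I$ and $\delta\in(0,1]$. Set $\xi=\delta/8$ and $\kappa=1/\lceil1/((1-\gamma)\xi)\rceil$.

1. Divide $I$ into $1/\kappa$ equal parts. At each grid point, compute an estimate $\hat v\in[0,1]$ within $\xi$ of $V^\star$.
2. Group the grid points by $\lfloor\hat v/\xi\rfloor$. Let $\epsilon_1,\dots,\epsilon_K$ be the largest points of the groups.
3. Set $W_s=\{0,\kappa,\dots,1\}^K$ for all $s$. Delete unsupportable vectors until none remains.
4. By linear programming, find distributions $\chi_s$ on $W_s$ minimizing $\max_k\big[\hat v(\epsilon_k)-\sum_s\rho(s)\mathbb E_{w\sim\chi_s}w_k\big]$.

*Output:* the victim that starts with $w\sim\chi_{s_0}$. At $(s,w)$ it uses a solution of (1), plays $a\sim x$, and moves to $w'$ with probability $z(a,b,s',w')/x(a)$.

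## 5 Theoretical analysis

**Theorem 5.1 (Upper bound).** Let $M=\big(10/((1-\gamma)\delta)\big)^{9/\delta}$. For every game and interval $I$, Algorithm 1 runs in time $\operatorname{poly}(|\mathcal G|,M)$, counting the endpoints of $I$ as part of the input. It returns a victim with at most $M$ memory states and $\operatorname{Reg}_I\le\operatorname{Reg}^\star_I+\delta$.

Our main results show that the exponent is nearly optimal. For both, fix any rational interval $I=[\epsilon_-,\epsilon_+]$ with $0<\epsilon_-<\epsilon_+\le1$. The polynomials below may depend on $I$.

**Theorem 5.2 (Memory lower bound).** For every $0<\delta\le1/60$, there is a game with $|\mathcal G|$ and $1/(1-\gamma)$ polynomial in $1/\delta$ such that:

1. a perfect victim exists;
2. every victim with $\operatorname{Reg}_I\le\delta$ has at least $2^{\lfloor1/(60\delta)\rfloor/6}$ memory states;
3. no mixture of stationary victims has $\operatorname{Reg}_I\le\delta$.

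A large memory alone does not make a policy hard to compute, since it may have a short program. We therefore ask for very little output. A *first-move solver* is a deterministic algorithm that receives $\delta$ and a game with a single initial state. Whenever the game has a perfect victim, it must return the initial action distribution of some victim with $\operatorname{Reg}_I\le\delta$.

**Theorem 5.3 (Time lower bound).** Unless $\mathrm P=\mathrm{NP}$, no first-move solver runs in time $\operatorname{poly}(|\mathcal G|,1/(1-\gamma),1/\delta)$. Under ETH, there is an absolute constant $D$ such that none runs, for all small $\delta$, in time

$$
\exp\!\Big(\frac{1}{\delta\log^D(1/\delta)}\Big)\cdot\operatorname{poly}\Big(|\mathcal G|,\frac1{1-\gamma}\Big).
$$

Both statements hold for games whose size and horizon are polynomial in $1/\delta$.

The games in both theorems are turn-based, with two victim actions, three actions for $\alpha$, and a deterministic benign policy. The attacks that force the regret are stationary.

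**Intuition for the construction.** By counting overrides at the end of play, a game can make an earlier decision matter only within a narrow band of budgets. We assign one band to each literal of a formula with $N$ variables. The attacker announces an assignment, which uses up the victim's margin in the bands of the true literals.

The victim is then shown a random clause and asked whether it is falsified. Saying yes spends margin in the bands of that clause's literals. Saying no too often is punished in one extra band. The victim can thus protect every budget if every assignment falsifies many clauses, and cannot if the formula is satisfiable. Each literal carries about $1/N$ of the value on average, which produces the exponent $1/\delta$.

**Remark 5.4.** Poor exploration is not the cause. Mixing $\rho$ with the uniform distribution at weight $\delta^2/2$ bounds the mismatch coefficient of Liu et al. by $2|\mathcal S|/\delta^2$. It changes every regret by at most $\delta^2$. Both lower bounds therefore persist at accuracy $\delta/2$, with "perfect" relaxed to regret at most $\delta^2$ and the first move read at the original initial state.

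**Implications.** At horizons polynomial in $1/\delta$, the worst-case memory is $\widetilde\Theta(1/\delta)$ bits and, under ETH, the worst-case time is $\exp(\widetilde\Theta(1/\delta))$. With a known budget, the same games need no memory and polynomial time. Part 3 of Theorem 5.2 applies to the sampled iterate returned by adversarial training, under any schedule of training budgets. Proofs are in Appendix A.

## 6 Related work

**Defenses against attacks of unknown strength.** Probabilistic action overrides appear in Tessler et al. (2019), and the multi-agent model is due to Liu et al. (2024a). Xie et al. (2022) learn policies across several uncertainty sets. Liu et al. (2024b) adapt across episodes within a finite set of policies, under observation attacks. We study what one policy can guarantee within an episode.

**Planning for several models or objectives.** Hardness is known for minimax regret with uncertain rewards (Xu and Mannor, 2009), parametric MDPs (Winkler et al., 2019), multi-model MDPs (Steimle et al., 2021), and stationary policies under finite uncertainty sets (Kitamura et al., 2026). The closest work in technique is Chen et al. (2013), who study hardness, memory and Pareto-set iteration in multi-objective stochastic games. These settings allow unrelated models or objectives, or non-monotone dependence on a parameter. Here there is one reward, and every policy's value is monotone in one scalar. Monotonicity permits an approximation scheme for a continuum of budgets, and our lower bounds determine its exponent. We know of no earlier bounds of this kind for nested attack sets.

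**Borrowed ideas.** The constant $1/e$ and its extremal distributions come from pricing without priors (Bergemann and Schlag, 2008); our contribution there is the reduction. An adversarial choice followed by a convex response is the source of hardness in adjustable robust optimization (Ben-Tal et al., 2004). We also use the entropy argument for random access codes (Ambainis et al., 2002) and the self-reduction of Selman (1979).

## 7 Discussion and limitations

Knowledge of the budget is essential to a general polynomial-time defense, unless $\mathrm P=\mathrm{NP}$. Our results are worst-case statements and do not contradict the Robosumo experiments. The exponential bounds use horizons that grow with $1/\delta$, and we do not claim them for a fixed discount. They also use hidden override coins, which let a strong attacker imitate a weaker one. Algorithm 1 needs the model. Whether the horizon can be removed from the base of its exponential remains open.

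## Appendix A Full proofs

In all constructions, the benign policy plays action $0$. We call any other action of $\alpha$ a *push*. The number of pushes in $n$ steps is stochastically at most $\mathrm{Bin}(n,\epsilon)$, with equality if the attacker always pushes.

Except in A.1, the constructions have absorbing states *safe* and *fail*. The reward is $0$ in *fail* and $1$ elsewhere. The *loss* $1-f_\pi(\epsilon)$ is then the supremum over attackers of $\mathbb E\gamma^T$, where $T$ is the time of entering *fail* and $\gamma^\infty=0$.

### A.1 Proof of Proposition 3.2

At budget $\epsilon'$, the attacker can reproduce a budget-$\epsilon$ attack $\pi_\alpha$ by playing $(\epsilon/\epsilon')\pi_\alpha+(1-\epsilon/\epsilon')\hat\pi_\alpha$. This proves monotonicity.

Fix both policies. Given the first $n$ coins, the expected reward at the $n$th step lies in $[0,1]$ and does not depend on the budget. Changing the budget therefore changes its mean by at most the total variation distance between the coin sequences. That distance equals the distance between the binomials, and is at most $n(\epsilon'-\epsilon)$. Summing over $n$ and taking infima proves the displayed bounds. They pass to $V^\star$ by taking suprema.

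If $\pi$ is optimal at $\epsilon$, its regret at $\epsilon'$ is at most $f_\pi(\epsilon)-f_\pi(\epsilon')$. If it is optimal at $\epsilon'$, its regret at $\epsilon$ is at most $V^\star(\epsilon)-V^\star(\epsilon')$. Both are at most $L_\gamma$.

For sharpness, let $E_n$ be the set of counts strictly more likely under $\mathrm{Bin}(n,\epsilon)$ than under $\mathrm{Bin}(n,\epsilon')$. It is an initial segment of $\{0,\dots,n\}$. Consider a game that counts pushes for $n_0$ steps. At step $n\le n_0$ it pays $1$ if the count, including the current action, lies in $E_n$. All other rewards are zero. Always pushing is optimal, so its value $g$ satisfies

$$
g(\epsilon)-g(\epsilon')\ge L_\gamma-\gamma^{n_0}.
$$

Let the victim's first action select either this game, starting at that same step, or a constant reward $r_0$ forever. Take $n_0$ large and $\sigma>0$ small. With $r_0=g(\epsilon')+\sigma$, optimality at $\epsilon'$ forces the constant. With $r_0=g(\epsilon)-\sigma$, optimality at $\epsilon$ forces the counter. In either case, the regret at the other budget is at least $L_\gamma-\gamma^{n_0}-\sigma$. ∎

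### A.2 Proofs of Propositions 3.3 and 3.4

For $p\in[0,1]$, let $\pi_p$ be a stationary victim optimal at the largest budget where $V^\star\ge p$. If there is no such budget, choose $\pi_p$ arbitrarily. Continuity and monotonicity give

$$
f_{\pi_p}(\epsilon)\ge p\,\mathbf 1\{p\le V^\star(\epsilon)\}. \tag{2}
$$

**Proposition 3.3.** By (2), the victims $\pi_{j\delta}$ for $0\le j<\lceil1/\delta\rceil$ suffice.

For the lower bound, use the states *start*, *exposed*, *safe* and *fail*. At *start*, the action pair $(1,1)$ leads to *exposed*, the pair $(2,2)$ leads to *fail*, and all other pairs lead to *safe*. At *exposed*, a push leads to *fail* and action $0$ leads to *safe*.

The victim has actions $1$ and $2$. If it initially plays $1$ with probability $p$, its loss is

$$
\gamma\epsilon\max\{\gamma\epsilon p,\ 1-p\}.
$$

The minimizer is $p^\star(\epsilon)=1/(1+\gamma\epsilon)$. On $[1/2,1]$, the regret is at least $\gamma^2|p-p^\star(\epsilon)|/4$, and $p^\star$ sweeps an interval of length at least $\gamma/6$. One victim covers length at most $8\delta/\gamma^2$ of that interval. ∎

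**Menu games.** Let $F_j:[0,1]\to[0,1]$ be finitely many nonincreasing functions. The victim first selects $j$. The game then counts the pushes $Z$ in $n$ steps and fails with probability $1-F_j(Z/n)$. Always pushing is optimal, so option $j$ has value

$$
1-\gamma^{n+1}\big(1-\mathbb E F_j(\mathrm{Bin}(n,\epsilon)/n)\big).
$$

With $\gamma=1-n^{-2}$ and $n\to\infty$, this tends to $F_j(\epsilon)$ at every continuity point. Any victim's value is a mixture of the option values, with weights independent of $\epsilon$. We use only finitely many continuity points below, so the errors vanish uniformly over victims.

**Proposition 3.4, part 1.** Let $\theta=(\epsilon_a+\epsilon_d)/2$. If $\epsilon_a<\epsilon_d$, take $F_0=\mathbf 1\{\epsilon<\theta\}$ and $F_1=\sigma/2$. If $\epsilon_a>\epsilon_d$, take

$$
F_0=1-\tfrac\sigma2\mathbf 1\{\epsilon>\epsilon_d/2\},
\qquad
F_1=(1-\tfrac\sigma4)\mathbf 1\{\epsilon<\theta\}.
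$$

In both cases, option $0$ is strictly best at budget zero and option $1$ is strictly best at $\epsilon_d$. For large $n$, their values at $\epsilon_a$ are as claimed.

**Proposition 3.4, part 2.** Draw $p$ with density $1/p$ on $[1/e,1]$, round it down to a multiple of $\sigma$, and play the corresponding victim from (2). If $v=V^\star(\epsilon)\ge1/e$, this earns at least

$$
\int_{1/e}^{v}(p-\sigma)\frac{dp}{p}\ge v-\frac1e-\sigma.
$$

If $v<1/e$, the regret is below $1/e$ trivially. Letting $\sigma\to0$ gives $\operatorname{Reg}^\star\le1/e$.

Conversely, use the options $F_j=(j/J)\mathbf 1\{\epsilon<1-(j-\tfrac12)/J\}$ for $1\le j\le J$. Draw $v\in[0,1]$ with $\Pr(v\ge p)=\min\{1,1/(ep)\}$ for $p\in(0,1]$, and set $\epsilon=1-\lfloor Jv\rfloor/J$. The best option for the realized budget earns at least $\mathbb Ev-1/J=2/e-1/J$ on average. Each fixed option earns $(j/J)\Pr(v\ge j/J)\le1/e$. Let $n$, and then $J$, tend to infinity. ∎

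### A.3 Proof of Theorem 5.1

**Achievable vectors survive.** For a policy $\pi$ started at $s$, let $v(\pi,s)$ be its vector of worst-case values at $\epsilon_1,\dots,\epsilon_K$. Let $w(\pi,s)$ be this vector rounded down to the grid. Suppose some vector of this form is deleted, and consider the first one.

Take $x$ to be the first action distribution of $\pi$. After $(a,b,s')$, put all the mass $x(a)$ on $w(\pi',s')$, where $\pi'$ is the continuation of $\pi$. These vectors are still present. At budget $\epsilon_k$, an attacker can play $b^*$ and then respond arbitrarily close to optimally to each continuation. Hence the left side of (1), with unrounded continuation values, is at least $v_k(\pi,s)$. Rounding costs at most $\gamma\kappa$. So the vector is supportable, a contradiction.

In particular, every $W_s$ stays nonempty. The optimum in Step 4 is at most $\operatorname{Reg}^\star_I+\xi+\kappa$.

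**Promises are kept.** Fix the budget $\epsilon_k$ and any attacker. Conditional on the entire past, including the victim's memory, (1) gives

$$
\mathbb E\big[(1-\gamma)r_t+\gamma w^{t+1}_k\mid\text{past}\big]\ge w^t_k-\kappa.
$$

Multiply by $\gamma^t$, take expectations and sum. The output $\pi$ satisfies $f_\pi(\epsilon_k)\ge\mathbb Ew^0_k-\kappa/(1-\gamma)$. Since $\kappa\le(1-\gamma)\xi$ and $V^\star\le\hat v+\xi$, its regret at $\epsilon_k$ is at most $\operatorname{Reg}^\star_I+4\xi$.

**Other budgets are covered.** Given $\epsilon\in I$, let $\epsilon'\ge\epsilon$ be the next grid point, and let $\epsilon_k\ge\epsilon'$ represent its group. Proposition 3.2 and the grouping rule give

$$
V^\star(\epsilon)\le V^\star(\epsilon')+\xi\le V^\star(\epsilon_k)+4\xi,
\qquad
f_\pi(\epsilon)\ge f_\pi(\epsilon_k).
$$

The total regret is thus at most $\operatorname{Reg}^\star_I+8\xi$.

**Complexity.** We have $K\le9/\delta$ and $1/\kappa+1\le10/((1-\gamma)\delta)$, so there are at most $M$ vectors. Step 3 makes at most $|\mathcal S|M$ deletions. Each search for a deletion solves at most $|\mathcal S|M$ linear programs of size $\operatorname{poly}(|\mathcal G|,M)$. ∎

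### A.4 The game of a formula

Let $\varphi$ be a CNF formula on $N$ variables with one to three literals per clause, and let $c\in(0,1]$ be rational. Call $\varphi$ *$c$-unsatisfiable* if every assignment falsifies at least a fraction $c$ of its clauses.

Number the literals $1,\dots,2N$. Let $q_\ell$ be the probability that a uniform literal of a uniform clause is $\ell$. Set

$$
K=2N+1,\qquad d=\frac{\epsilon_+-\epsilon_-}{K},\qquad \eta=\frac c{120N},\qquad n=\Big\lceil\frac1{\eta d^2}\Big\rceil,
$$

$$
\tau=\frac{N+1}{\epsilon_-}+n+2,\qquad \gamma=1-\frac\eta\tau\ \ge\ 0.99.
$$

**Meters.** For $0\le k\le K$, *meter $k$* counts pushes for $n$ steps. It then enters *fail* if the count is at least $(\epsilon_-+kd)n$, and *safe* otherwise. Its largest failure probability is

$$
g_k(\epsilon)=\Pr\big(\mathrm{Bin}(n,\epsilon)\ge(\epsilon_-+kd)n\big).
$$

For $1\le k\le K$, put $h_k=g_{k-1}-g_k\ge0$ and $\epsilon_k=\epsilon_-+(k-\tfrac12)d$. Chebyshev's inequality and $\sum_kh_k\le1$ give

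$$
h_k(\epsilon_k)\ge1-\eta,\qquad \sum_{j\ne k}h_j(\epsilon_k)\le\eta. \tag{3}
$$

To *enter check $k$ loaded* means to enter meter $k-1$. To enter it *unloaded* means to enter meter $k$. Loading thus adds $h_k$ to the largest failure probability. Put $\omega_\ell=2q_\ell/3$ for each literal $\ell$, and $\omega_K=1/3$.

**Transitions.** The game $\mathcal G_\varphi$ starts at the root.

- *Root.* Action $0$ of $\alpha$ stays at the root, and action $2$ moves to variable $1$. Action $1$ takes the *reference branch*. This enters check $k$ with probability $\omega_k$, loaded with probability $1/2$ if $k\le2N$ and with probability $1-c$ if $k=K$.
- *Variable $i$.* Action $0$ stays. Actions $1$ and $2$ set the variable to false and true, respectively. On that transition, each of its two literals $\ell$ is *audited*, mutually exclusively, with probability $q_\ell/(3-Q_i)$. Here $Q_i$ is the total $q$-weight of the literals of earlier variables. An audit enters check $\ell$, loaded exactly when $\ell$ is true. Without an audit, play moves to variable $i+1$, or to *ask* if $i=N$. The state does not record the assignment.
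- *Ask.* Play moves to a uniformly random clause.
- *Clause.* The victim answers yes or no. With probability $1/2$, play enters check $\ell$ for a uniform literal $\ell$ of the clause, loaded exactly when the answer is yes. Otherwise it enters check $K$, loaded exactly when the answer is no.

For fixed $I$ and $c$, the size and horizon are polynomial in $N$ and the number of clauses.

**Failure probabilities.** Suppose the attacker takes action $2$ and announces a fixed assignment $u$. Variable $i$ is reached with probability $1-Q_i/3$. So literal $\ell$ is audited with probability $q_\ell/3$, and *ask* is reached with probability $2/3$, whatever $u$ is. Check $k$ is therefore entered with probability $\omega_k$.

Conditional on reaching *ask*, let $\mu_\ell$ be the probability that the answer is yes and a uniform literal of the clause is $\ell$. Then $\mu_\ell\le q_\ell$, and $\mu=\sum_\ell\mu_\ell$ is the probability of yes. The probabilities of entering the checks loaded are

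$$
\lambda_\ell=\frac{q_\ell\mathbf 1\{\ell\text{ is true under }u\}+\mu_\ell}{3},
\qquad
\lambda_K=\frac{1-\mu}{3}.
$$

In the reference branch they are $\lambda^\circ_\ell=q_\ell/3$ and $\lambda^\circ_K=(1-c)/3$. If the attacker always pushes in the meter, the two branches fail with probabilities

$$
F=\sum_{k=1}^K(\omega_kg_k+\lambda_kh_k),
\qquad
F^\circ=\sum_{k=1}^K(\omega_kg_k+\lambda^\circ_kh_k). \tag{4}
$$

Define the baseline loss

$$
B_\varphi(\epsilon)=\frac{\gamma\epsilon}{1-\gamma+\gamma\epsilon}\,\gamma^nF^\circ(\epsilon).
$$

**Lemma A.1.** Every victim has loss at least $B_\varphi(\epsilon)$ for all $\epsilon\in[0,1]$. If $\varphi$ is $c$-unsatisfiable, one victim attains this loss for all $\epsilon$, and is therefore perfect.

*Proof.* If the attacker always plays $1$, the root is left after a geometric time $T_0$ with $\mathbb E\gamma^{T_0}=\gamma\epsilon/(1-\gamma+\gamma\epsilon)$. The loss is then exactly $B_\varphi(\epsilon)$.

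For the second claim, let the victim record the assignment and answer yes exactly when the clause is falsified. For every assignment, true literals have $\mu_\ell=0$, false literals have $\mu_\ell\le q_\ell$, and $\mu\ge c$. Thus $\lambda_k\le\lambda_k^\circ$ for all $k$, and $F\le F^\circ$ at every budget.

This bound extends to adaptive attackers. Sample in advance which literal, if any, is audited, and keep the outcome hidden until it occurs. Couple the play with the run in which no audit occurs. Let $u$ be the assignment announced in that run, completed arbitrarily if the attacker stalls forever. Then $u$ is independent of the audit and of the later clause and check draws. It agrees with the actual play up to the audit. Stalling causes no failure, and meter $k$ fails with conditional probability at most $g_k$. So, given any history entering variable $1$, the failure probability is at most $\mathbb E_uF\le F^\circ$.

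In either branch, failure occurs at least $n$ steps after leaving the root. The root is left with probability at most $\epsilon$ per step. Hence the loss is at most $B_\varphi(\epsilon)$. ∎

**Attacks that hide the budget.** For an assignment $u$ and a budget $\epsilon\in I$, define the stationary attack $A_u$ as follows. At the root it intends action $2$, and at each variable it intends the action prescribed by $u$. It plays the intended action with probability $\epsilon_-/\epsilon$, and otherwise plays $0$. It plays $0$ at *ask* and at clauses, and always pushes in meters.

Each intended action is executed with probability exactly $\epsilon_-$ per step. The law of the history before the meter is therefore the same for all $\epsilon\in I$. In particular, the numbers $\mu_\ell$ do not depend on the budget.

**Lemma A.2.** For any victim $\pi$, let $X=\sup_{\epsilon\in I}\big(1-f_\pi(\epsilon)-B_\varphi(\epsilon)\big)$. Under every attack $A_u$,

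$$
\mu_\ell\le3(X+2\eta)\quad\text{for each true literal }\ell,
\qquad
c-\mu\le3(X+2\eta). \tag{5}
$$

If $\varphi$ is satisfiable, then $X\ge c/(15N)$.

*Proof.* Under $A_u$, the expected time to absorption is at most $\tau$. Since $1-\gamma^t\le(1-\gamma)t$, the loss is at least $F-\eta$. Also $B_\varphi\le F^\circ$ and $|\lambda_j-\lambda_j^\circ|\le1/3$ for all $j$. Evaluating (4) at $\epsilon_k$ and using (3),

$$
X\ \ge\ \sum_j(\lambda_j-\lambda_j^\circ)h_j(\epsilon_k)-\eta\ \ge\ \lambda_k-\lambda^\circ_k-2\eta.
$$

The difference $\lambda_k-\lambda_k^\circ$ equals $\mu_k/3$ for a true literal $k$, and $(c-\mu)/3$ for $k=K$. This proves (5).

If $u$ satisfies $\varphi$, each clause has a true literal among at most three. Hence $\mu\le3\sum_{\ell\text{ true}}\mu_\ell$. There are $N$ true literals, so (5) gives

$$
c\le(9N+3)(X+2\eta)\le12N(X+2\eta).
$$

Therefore $X\ge c/(12N)-c/(60N)=c/(15N)$. ∎

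### A.5 Proof of Theorem 5.2

Take $N=\lfloor1/(60\delta)\rfloor$ and $c=1/2$. Let $\varphi$ consist of all $2N$ unit clauses. Every assignment falsifies exactly half of them. By Lemma A.1, $\mathcal G_\varphi$ has a perfect victim, and $X=\operatorname{Reg}_I(\pi)$ for every $\pi$.

Suppose $X\le\delta$. Call an answer *wrong* if it is yes on a true literal or no on a false one. Under $A_u$, conditional on reaching *ask*, (5) bounds the probability of a wrong answer by

$$
2\sum_{\ell\text{ true}}\mu_\ell+\Big(\frac12-\mu\Big)
\le3(2N+1)(\delta+2\eta)
\le9N\Big(\frac1{60N}+\frac1{120N}\Big)<\frac14.
$$

Now draw $u$ uniformly. It remains uniform conditional on reaching *ask*. Let $m$ be the victim's memory there. The clause is independent of $(u,m)$, and the answer is a randomized function of $m$ and the clause.

Asking about a uniform literal of variable $i$ therefore gives an estimator of $u_i$ from $m$. The error probabilities $e_i$ of these estimators average at most $1/4$. Let $H_2$ be the binary entropy. By subadditivity, Fano's inequality and concavity,

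$$
H(u)-H(u\mid m)\ \ge\ N-\sum_iH_2(e_i)\ \ge\ N\big(1-H_2(1/4)\big)\ \ge\ N/6.
$$

The left side is at most $\log_2M$ for a victim with $M$ memory states, which proves part 2. For a mixture of stationary victims, take $m$ to be the sampled policy. It is independent of $u$, so the left side is zero. This contradiction proves part 3. ∎

### A.6 Proof of Theorem 5.3

We use two published results. The *size* of a formula is its number of variables plus its number of clauses.

- **Quasilinear PCP** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). There are constants $c>0$ and $D_0$, and a polynomial-time map between 3-CNF formulas, with the following properties. For all large $s$, formulas of size at most $s$ map to formulas of size at most $s\log^{D_0}s$. Satisfiable formulas map to satisfiable ones, and unsatisfiable formulas map to $c$-unsatisfiable ones.
- **Sparsification** (Impagliazzo et al., 2001). ETH asserts that, for some $\beta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\beta v})$. It implies that formulas of size $s$ cannot be decided in time $2^{o(s)}$.

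**A game that selects an unsatisfiable formula.** Let $\psi_0,\psi_1$ have size at most $s$, and let $\varphi_0,\varphi_1$ be their PCP images. Add unused variables so that both have $N=\lceil s\log^{D_0}s\rceil$ variables. Their games then have the same discount. Put $\delta=c/(100N)$.

Create a new initial state at which the victim chooses $i\in\{0,1\}$. With probability $1/2$, play enters $\mathcal G_{\varphi_i}$. Otherwise it enters a copy of $\mathcal G_{\varphi_{1-i}}$ in which both pushes at the root take the reference branch. That copy has loss exactly $B_{\varphi_{1-i}}$. By Lemma A.1, either choice has loss at least

$$
B=\frac\gamma2\big(B_{\varphi_0}+B_{\varphi_1}\big).
$$

Suppose that $\psi_i$ is satisfiable and $\psi_{1-i}$ is not. Choosing $1-i$ and using the victim of Lemma A.1 attains $B$ at every budget. So the new game has a perfect victim.

Consider any victim that chooses $i$ with probability $p$. Let the attacker play $0$ at the initial state. Apply Lemma A.2 to the victim's continuation in $\mathcal G_{\varphi_i}$, and use the reference attack in all other branches. This gives

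$$
\operatorname{Reg}_I\ \ge\ p\cdot\frac\gamma2\cdot\frac c{15N}.
$$

If $\operatorname{Reg}_I\le\delta$, then $p\le0.3/\gamma<1/3$. Hence, whenever exactly one formula is satisfiable, a first-move solver puts more than $2/3$ of its probability on the unsatisfiable one.

**Deciding satisfiability.** Given $\psi$ of size $s$, form $\psi_0$ and $\psi_1$ by fixing its first variable in both ways. Represent trivially true or false restrictions by fixed small formulas. Run the solver on the resulting game, stopping it at its claimed time bound. Discard the restriction that receives the larger probability. In case of a tie or no valid output, discard either. Repeat until all variables are fixed, and test the resulting assignment.

If the current formula is satisfiable, so is the retained restriction. This is immediate when both restrictions are satisfiable, and was just proved when exactly one is. The procedure therefore decides $\psi$ with at most $s$ calls.

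Each game has size and horizon polynomial in $s$, and $1/\delta=\Theta(s\log^{D_0}s)$. A polynomial-time solver would thus give $\mathrm P=\mathrm{NP}$. With $D=D_0+1$, the second time bound in the theorem would decide $\psi$ in time $\exp(O(s/\log s))=2^{o(s)}$, contradicting ETH. ∎
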